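# Counting Terminal Pairs: A Sharp Bound for Infinitesimal-Horizon MPC of Polynomial Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Infinitesimal-horizon model predictive control (∂MPC) replaces the value function and feasible set of MPC by one smooth terminal pair. This paper determines how many such pairs are needed, in the worst case, to recover the infinite-horizon problem. We consider polynomial control-affine systems in $n$ states with stabilizable linearization and polytopic input constraints. The stage cost is quadratic in the input and bounded below by a positive definite quadratic form. We prove that every compact set of states that can be steered to the origin strictly inside the state constraints is covered by $n+1$ polynomial pairs with sum-of-squares certificates. The certified cost can be kept below any continuous strict upper bound on the optimal cost. The number $n+1$ depends neither on the accuracy nor on the obstacles, although the polynomial degrees may. For each $n\ge2$ we give a system for which $n$ pairs fail even if cost is disregarded.

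## I. Introduction

Model predictive control (MPC) with stabilizing terminal conditions [1] provides stability and constraint satisfaction, but requires an optimal control problem to be solved online. The ∂MPC scheme of Olucak, de Oliveira, and Cunis [2], extended to disturbances in [3], moves almost all of this work offline. A sum-of-squares (SOS) program computes a smooth *terminal pair* $(\hat V,\hat{\mathcal R})$, which is meant to approximate the infinite-horizon value function and controllable set. Online, only a small quadratic program (QP) remains. The goal of this work is to find out how much of the infinite-horizon problem such pairs can recover.

One pair is in general not enough, because it entails a continuous stabilizing feedback, and obstacles can rule that out [4]. The converse theorems in [5], [6] concern the case in which a single smooth certificate exists. Meng and Liu [7] obtain, under a compatibility assumption, one Lyapunov-barrier function on the whole safely controllable set, but it need not be differentiable. Semiconcave value functions can be approximated by minima of a growing number of smooth functions [8], which are not required to be certificates themselves. For asymptotically controllable driftless systems, Rifford [9] constructs one smooth feedback that stabilizes almost every state.

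Several pieces are used in nearly optimal patchy feedbacks [10] and in LQR-trees [11]. There the number of pieces depends on the problem, and the state is handed from one piece to the next. With switching, two freely chosen vector fields suffice on a compact manifold [12]. Bounds in terms of dimension are classical for the Lusternik–Schnirelmann category [13] and for topological complexity [14], and geodesic complexity adds an optimality requirement [15]. These invariants count continuous families of *open-loop* paths. Such paths may cross one another and need not obey any dynamics, so they do not yield feedback laws or invariant sets.

In summary, to our knowledge, no earlier result bounds in terms of the dimension the number of complete smooth controllers that a constrained nonlinear system needs. The main contributions of this paper, all under Assumption 1 below, are:

*a) Upper bound:* A compact set of strictly controllable states inside a $d$-dimensional submanifold is covered, with nearly optimal certified cost, by $d+1$ feasible points of the SOS program of [2].

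*b) Global feedback cover:* The whole strictly controllable set is the union of $n+1$ open sets, each invariant and attracted to the origin under one smooth static feedback.

*c) Lower bounds:* The number $d+1$ cannot be reduced for any $n\ge2$ and $1\le d\le n$. Moreover, a nondegenerate meeting of $k+1$ branches of the value function prevents $k$ pairs from being arbitrarily accurate, whatever their degrees.

Section II states the problem. Section III gives the main results and constructs the feedback laws. Section IV converts them into polynomial certificates. Section V proves the lower bounds and discusses the spacecraft problem of [2].

## II. Problem Statement

We consider the system
$$\dot x=f(x,u)=f_0(x)+G(x)u \tag{1}$$
with states $x\in\mathbb R^n$, inputs in $\mathcal U=\{u\in\mathbb R^m\mid H_{\mathcal U}u\le\mathbf 1\}$, and strictly feasible states $\mathcal X^\circ=\{x\mid g(x)<0\}$. Vector inequalities hold componentwise, and *smooth* means $C^\infty$. The following is assumed throughout.

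**Assumption 1.** The maps $f_0,G,g$ are polynomial, $f_0(0)=0$, $g(0)<0$, and $\mathcal U$ is compact. The pair $(Df_0(0),G(0))$ is stabilizable. The stage cost is $L(x,u)=\ell(x)+u^\top Ru$, where $R\succ0$ and $\ell$ is a polynomial with $\ell(0)=0$ and $\ell(x)\ge c_0\|x\|^2$ for some $c_0>0$.

### A. Infinite-Horizon Optimal Control

A *process* is a measurable $\mathcal U$-valued input together with a corresponding solution. Let
$$V_\infty(x)=\inf\int_0^\infty L(\mathbf x(t),\mathbf u(t))\,dt,\qquad \mathcal D=\{x\mid V_\infty(x)<\infty\},$$
where the infimum is over processes of (1) that start at $x$ and stay in $\mathcal X^\circ$.

By stabilizability, we can fix a gain $K$, a positive definite quadratic form $F$, and $r_0>0$ as follows. Write $E_r=\{F\le r\}$ and $f_K(x)=f(x,Kx)$. Then $Df_K(0)$ is Hurwitz, $E_{r_0}\subset\mathcal X^\circ$, and
$$Kx\in\operatorname{int}\mathcal U,\qquad \langle\nabla F(x),f_K(x)\rangle\le-L(x,Kx)\qquad(x\in E_{r_0}). \tag{2}$$
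From $x\in E_{r_0}$, the linear feedback therefore converges exponentially and costs at most $F(x)$. A process of finite cost comes arbitrarily close to the origin. Hence $\mathcal D$ is exactly the set of *strictly controllable* states, those that can be steered asymptotically to the origin within $\mathcal X^\circ$.

### B. Terminal Pairs and ∂MPC

**Definition 1.** Let $\hat V,\hat h$ be continuously differentiable, with $\hat V$ positive definite and $\nabla\hat h\ne0$ on $\{\hat h=0\}$. Let $\hat{\mathcal R}=\{\hat h\le0\}\subset\mathcal X^\circ$ be compact, with the origin in its interior. Then $(\hat V,\hat{\mathcal R})$ is a *terminal pair* if some continuous $\kappa:\hat{\mathcal R}\to\mathcal U$ satisfies
$$\langle\nabla\hat V,f(x,\kappa)\rangle\le-L(x,\kappa)\ \text{ on }\hat{\mathcal R},\qquad \langle\nabla\hat h,f(x,\kappa)\rangle\le0\ \text{ on }\{\hat h=0\}. \tag{3}$$

These are the hypotheses of [2, Theorem 1], with $\hat{\mathcal R}$ kept strictly inside the constraints. For a gain $a>0$, the ∂MPC law of the pair is
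$$\kappa_\partial(x)=\operatorname*{arg\,min}_{u\in\mathcal U}\ L(x,u)+\langle\nabla\hat V(x),f(x,u)\rangle\quad\text{s.t.}\quad\langle\nabla\hat h(x),f(x,u)\rangle\le-a\hat h(x). \tag{4}$$
Suppose that $\kappa(x)$ is feasible in (4) throughout $\hat{\mathcal R}$. Then closed-loop solutions under (4) exist for all time, stay in $\hat{\mathcal R}$, and converge to the origin, which is stable [2, Section III].

**Definition 2.** Let $\Sigma$ denote the SOS polynomials. A terminal pair is an *SOS pair* if $\hat V$, $\hat h$, and $\kappa=\hat\kappa$ are polynomial and, for some $\varepsilon_0,a>0$ and SOS multipliers $s_1,\dots,s_4$, componentwise,
$$\begin{aligned}
&\hat V-\varepsilon_0\|x\|^2\in\Sigma, && s_1\hat h-g\in\Sigma,\\
&s_2\hat h-\langle\nabla\hat h,f(x,\hat\kappa)\rangle-a\hat h\in\Sigma,\quad && s_3\hat h-(H_{\mathcal U}\hat\kappa-\mathbf 1)\in\Sigma,\\
&s_4\hat h-\langle\nabla\hat V,f(x,\hat\kappa)\rangle-L(x,\hat\kappa)\in\Sigma.
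\end{aligned} \tag{5}$$

These are the constraints of the synthesis program in [2, Section IV], with its level $\beta$ absorbed into $\hat h$. Since a continuous $\kappa$ need not generate a flow, we record a smoothing lemma.

**Lemma 1.** *For every terminal pair and $\eta>0$ there is a smooth vector field $Y$ with $\|Y-f(\cdot,\kappa)\|\le\eta$ on $\hat{\mathcal R}$ for which $\hat{\mathcal R}$ is forward invariant. Moreover, $V_\infty\le\hat V$ on $\hat{\mathcal R}$.*

*Proof.* For $s>0$, the field $f(\cdot,\kappa)-s\nabla\hat h$ points strictly inward on $\{\hat h=0\}$. Take $s$ small and approximate this field uniformly by a smooth one. As $\eta\to0$, the Arzelà–Ascoli theorem gives a solution of $\dot x=f(x,\kappa(x))$ that stays in $\hat{\mathcal R}$, from any initial state in $\hat{\mathcal R}$. Integrating (3) along it proves the second claim. ∎

## III. Methodology

Our main result is the following.

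**Theorem 1.** *Let Assumption 1 hold. Let $\mathcal M\subseteq\mathbb R^n$ be a smooth submanifold of dimension $d$, let $\mathcal C\subset\mathcal M\cap\mathcal D$ be compact, and let $W:\mathcal C\to\mathbb R$ be continuous with $W>V_\infty$. Then there are $d+1$ SOS pairs $(\hat V_i,\hat{\mathcal R}_i)$ such that:*

1. *every $x\in\mathcal C$ lies in some $\hat{\mathcal R}_i$ with $V_\infty(x)\le\hat V_i(x)<W(x)$;*
2. *the law (4) of pair $i$ is continuous, and its closed-loop cost from any $x\in\hat{\mathcal R}_i$ is at most $\hat V_i(x)$.*

The choice $\mathcal M=\mathbb R^n$ is always allowed and gives $n+1$ pairs. If $V_\infty$ is continuous on $\mathcal C$, one may take $W=V_\infty+\varepsilon$. In general $V_\infty$ is upper semicontinuous (Lemma 2), so on $\mathcal C$ it is the pointwise limit of a decreasing sequence of such functions $W$.

To use the theorem, one selects the smallest $\hat V_i(x_0)$ among the pairs with $\hat h_i(x_0)\le0$ and runs the QP of that pair. No later switching is needed.

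Theorem 1 will follow from a statement about feedback laws. Call $(\mathcal O,\kappa)$ a *safe basin* if:

- $\mathcal O\subseteq\mathcal X^\circ$ is an open neighborhood of the origin;
- $\kappa:\mathcal O\to\operatorname{int}\mathcal U$ is smooth, $\kappa(0)=0$, and the closed-loop linearization is Hurwitz;
- every closed-loop solution from $\mathcal O$ stays in $\mathcal O$ and converges to the origin.

**Theorem 2.** *Under the hypotheses of Theorem 1, there are $d+1$ safe basins $(\mathcal O_i,\kappa_i)$ that cover all of $\mathcal M\cap\mathcal D$, such that the closed-loop cost of $\kappa_i$ is less than $W$ on $\mathcal C\cap\mathcal O_i$. In particular, $\mathcal D$ is the union of $n+1$ safe basins.*

We take the $\kappa_i$ to be optimal feedbacks of $d+1$ auxiliary problems that differ only by a small linear terminal cost. Each is smooth on an open, forward invariant set. For generic terminal costs, the complements of these sets have no common point in $\mathcal M$.

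Smoothness away from conjugate points and multiple minimizers is a classical theme [16], [17], and we prove the version needed here. The dimension count is in the spirit of the genericity theorem of Bernard and Contreras [18].

### A. Auxiliary Problem

Let $H_j$ be the rows of $H_{\mathcal U}$ and set
$$b(v)=-\sum_j\bigl(\log(1-H_jv)+H_jv\bigr),$$
with $b=+\infty$ on $\partial\mathcal U$. Then $b\ge0=b(0)$. The Hessian of $b$ is positive definite because $\mathcal U$ is bounded.

Choose a smooth $\psi:\mathcal X^\circ\to[0,\infty)$ with compact sublevel sets. Choose a smooth $P\ge1$ on $\mathcal X^\circ$ with $P(x)\ge|\langle\nabla\psi(x),f(x,u)\rangle|$ for all $u\in\mathcal U$.

Take $0<r<r_0/3$ and $\delta>0$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, zero on $E_{2r}$, and one outside $E_{3r}$. Define
$$\begin{aligned}
\mu(x,v)&=\chi(x)v+(1-\chi(x))Kx,\\
\tilde f(x,v)&=f(x,\mu(x,v)),\\
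\tilde L(x,v)&=L(x,\mu(x,v))+\delta P(x)+\delta b(v).
\end{aligned}$$
On $E_{2r}$ we have $\tilde f=f_K$ for every input. Thus trajectories of $\tilde f$ cross $\partial E_r$ transversally, and only inward. For $x\in\mathcal D'=\mathcal D\setminus E_r$ and $\theta\in\mathbb R^n$, let
$$\Phi(x,\theta)=\inf\Bigl\{\int_0^\tau\tilde L(\mathbf x,\mathbf v)\,dt+\langle\theta,\mathbf x(\tau)\rangle\Bigr\}. \tag{6}$$
The infimum is over processes of $\tilde f$ in $\mathcal X^\circ$ that start at $x$ and first reach $E_r$ at a finite time $\tau$.

**Lemma 2.** *The set $\mathcal D$ is open, $V_\infty$ is upper semicontinuous, and $\Phi$ is finite. The parameters $r,\delta$ can be chosen so that*
$$W>3r\ \text{ on }\mathcal C,\qquad\Phi(\cdot,0)+3r<W\ \text{ on }\mathcal C\setminus E_r. \tag{7}$$

*Proof.* Let $x\in\mathcal D$ and $\beta>V_\infty(x)$. Some process from $x$ in $\mathcal X^\circ$ and some $T$ satisfy
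$$\mathbf x(T)\in\operatorname{int}E_{r_0},\qquad\int_0^TL\,dt+F(\mathbf x(T))<\beta.$$
These properties persist if the input is multiplied by a factor slightly below one and the initial state varies in a small compact neighborhood of $x$. After time $T$, continue with $u=Kx$. The resulting *reference processes* cost less than $\beta$, which proves the first two claims.

Modify a reference process by switching to $u=Kx$ as soon as it is in $E_{3r}$. This adds at most $3r$ to its cost. The result is a process of $\tilde f$ with $v=u$. It reaches $E_r$, and its input stays in a compact subset of $\operatorname{int}\mathcal U$. Hence $\Phi$ is finite.

For $x\in\mathcal C$, take $\beta<W(x)$ and shrink the neighborhood so that $W>\beta$ on its intersection with $\mathcal C$. A finite subcover yields $\varepsilon>0$ such that every $x\in\mathcal C$ has a reference process of cost at most $W(x)-\varepsilon$. In particular, $W\ge\varepsilon$.

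Take $r<\min\{r_0/3,\varepsilon/7\}$. The modified processes lie in one compact subset of $\mathcal X^\circ\times\operatorname{int}\mathcal U$ and reach $E_r$ within a common time. For small $\delta$, the term $\delta(P+b)$ therefore contributes at most $r$. Thus $\Phi(\cdot,0)\le W-\varepsilon+4r<W-3r$. ∎

From now on, $r$ and $\delta$ are fixed as in (7).

### B. Extremals

On $\mathcal X^\circ\times\mathbb R^n$ define
$$\mathscr H(x,p)=\min_v\ \tilde L(x,v)+\langle p,\tilde f(x,v)\rangle.$$
The minimizer $v^\star(x,p)$ is unique and lies in $\operatorname{int}\mathcal U$. It is smooth by the implicit function theorem. On $E_{2r}$ we have $\mathscr H=\tilde L(x,0)+\langle p,f_K(x)\rangle$. So for $z\in\partial E_r$ there is exactly one vector
$$\pi(z,\theta)\in\theta+\mathbb R\,\nabla F(z)\quad\text{with}\quad\mathscr H(z,\pi(z,\theta))=0.$$

For $w=(z,t)\in\partial E_r\times(0,\infty)$, solve
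$$\dot x=\nabla_p\mathscr H,\qquad\dot p=-\nabla_x\mathscr H \tag{8}$$
backward for time $t$ from $(z,\pi(z,\theta))$. Let $\mathcal P$ be the open set of $(w,\theta)$ for which this solution exists, and let $(X(w,\theta),\Pi(w,\theta))$ be the point reached.

Read forward with input $v^\star$, this *extremal* is a competitor in (6) from $X(w,\theta)$. Denote its cost by $A(w,\theta)$. The maps $X,\Pi,A$ are smooth on $\mathcal P$. Put
$$\mathcal S(x,\theta)=\{w\mid(w,\theta)\in\mathcal P,\ X(w,\theta)=x,\ A(w,\theta)=\Phi(x,\theta)\}.$$

**Lemma 3.** *Let $(x,\theta)\in\mathcal D'\times\mathbb R^n$.*

1. *The set $\mathcal S(x,\theta)$ is nonempty. If $(x_k,\theta_k)\to(x,\theta)$ and $w_k\in\mathcal S(x_k,\theta_k)$, then a subsequence of $w_k$ converges to a point of $\mathcal S(x,\theta)$.*
2. *Distinct points of $\mathcal S(x,\theta)$ have distinct endpoints $z$.*
3. *The map $X:\mathcal P\to\mathbb R^n$ is a submersion, and $\partial_tX\neq0$.*
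4. *On $\mathcal P$, we have $dA=\langle\Pi,dX\rangle+\langle z,d\theta\rangle$.*

*Proof.* 1) If $\int_0^\tau\tilde L\,dt\le M$, then the choice of $P$ gives
$$\tau\le M/\delta,\qquad\psi(\mathbf x(\cdot))\le\psi(x)+M/\delta. \tag{9}$$
A minimizing sequence thus has bounded durations and stays in a compact subset of $\mathcal X^\circ$. Extend its inputs by zero. Since $\tilde f$ is affine in $v$, a subsequence has convergent durations, weak-$*$ convergent inputs, and trajectories that converge uniformly to the trajectory of the limit input. The integrand $\tilde L$ is nonnegative, lower semicontinuous, and convex in $v$. Hence the limit $(\mathbf x,\mathbf v)$ is optimal.

To see that it is an extremal, write $\tilde L_0=\tilde L-\delta b$ and let $\mathbf p$ solve
$$\dot{\mathbf p}=-\nabla_x\bigl(\tilde L_0+\langle\mathbf p,\tilde f\rangle\bigr),\qquad\mathbf p(\tau)=\pi(\mathbf x(\tau),\theta). \tag{10}$$
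Consider the inputs $\mathbf v+s(\mathbf v'-\mathbf v)$, where $b(\mathbf v')$ is integrable and both inputs vanish after $\tau$. By transversality, the hitting time and the cost without $\delta b$ are differentiable at $s=0$. When the variation is integrated by parts, the terminal terms cancel by the definition of $\pi$. Optimality and convexity of $b$ then give
$$0\le\int_0^\tau\Bigl(\bigl\langle\nabla_v(\tilde L_0+\langle\mathbf p,\tilde f\rangle),\mathbf v'-\mathbf v\bigr\rangle+\delta b(\mathbf v')-\delta b(\mathbf v)\Bigr)dt.$$
Let $\mathbf v'$ be constant on an arbitrary measurable subset of $[0,\tau]$ and equal to $\mathbf v$ elsewhere. Convexity of $\tilde L_0$ in $v$ yields $\mathbf v=v^\star(\mathbf x,\mathbf p)$ almost everywhere. So $(\mathbf x,\mathbf p)$ solves (8), and $\mathcal S(x,\theta)\neq\varnothing$.

By transversality, the optimal input has nearly the same cost from nearby states. Hence $\Phi$ is upper semicontinuous, and (9) holds uniformly for the extremals $w_k$. Their costates are bounded because (10) is affine in $\mathbf p$ with bounded coefficients. Their durations are bounded away from zero because $x\notin E_r$. A subsequence thus converges to some $w$ with $(w,\theta)\in\mathcal P$, $X(w,\theta)=x$, and $A(w,\theta)\le\Phi(x,\theta)$.

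2) If $t'>t$, the extremal $(z,t')$ contains the extremal $(z,t)$ and costs at least $\delta(t'-t)$ more.

3) On $Z=\{\mathscr H=0\}$ we have $\langle p,\nabla_p\mathscr H\rangle=-\tilde L<0$, so $\nabla_p\mathscr H\ne0$. Hence $\partial_tX\neq0$, the set $Z$ is a hypersurface, and its projection to $x$ is a submersion.

For fixed $z$, the affine map $\pi(z,\cdot)$ is onto the hyperplane $\{p\mid\mathscr H(z,p)=0\}$. Thus $(z,\theta)\mapsto(z,\pi)$ is a submersion onto $Z_0=Z\cap\{F=r\}$. The flow of (8) preserves $Z$ and is transverse to $Z_0$. So $(X,\Pi)$ is a submersion into $Z$, and $X$ is a submersion.

4) Since $\mathscr H=0$ along extremals, $A=\langle\theta,z\rangle-\int\langle p,\dot x\rangle\,dt$. By (8), the variation of this integral within $Z$ reduces to the boundary terms $\langle\pi,dz\rangle-\langle\Pi,dX\rangle$. Finally, $\langle\pi,dz\rangle=\langle\theta,dz\rangle$ because $dz$ is tangent to $\partial E_r$. ∎

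### C. Invariance of the Regular Set

Call $(x,\theta)$ *regular* if $\mathcal S(x,\theta)$ is a single point $w$ and $\partial_wX(w,\theta)$ is invertible. By Lemma 3.1 and the inverse function theorem, the regular points form an open set on which $w=w(x,\theta)$ and $\Phi$ are smooth. On this set, $\nabla_\theta\Phi=z$ by Lemma 3.4.

**Lemma 4.** *If $(x,\theta)$ is regular and $y\notin E_r$ lies on its optimal trajectory, then $(y,\theta)$ is regular.*

*Proof.* Let $c$ be the running cost from $x$ to $y$, and let $w=(z,t)$ describe the remaining part of the extremal. Then $\Phi(x,\cdot)\le c+\Phi(y,\cdot)$, with equality at $\theta$, and $w\in\mathcal S(y,\theta)$. Set
$$q(\vartheta)=\Phi(y,\theta+\vartheta)-\Phi(y,\theta)-\langle z,\vartheta\rangle.$$
Using the remaining part as a competitor gives $q\le0$. Smoothness of $\Phi(x,\cdot)$ gives $q(\vartheta)\ge-C\|\vartheta\|^2$ for small $\vartheta$.

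Let $w'=(z',t')\in\mathcal S(y,\theta+\vartheta)$. Using this process as a competitor gives, for small $e$,
$$-C\|\vartheta+e\|^2\le q(\vartheta+e)\le q(\vartheta)+\langle z'-z,e\rangle\le\langle z'-z,e\rangle.$$
Take $e$ opposite to $z'-z$, of length $s>\|\vartheta\|$, and let $s\downarrow\|\vartheta\|$. This yields
$$\|z'-z\|\le4C\|\vartheta\|.$$
For $\vartheta=0$, Lemma 3.2 now gives $\mathcal S(y,\theta)=\{w\}$.

As $\vartheta\to0$, we have $w'\to w$ by Lemma 3.1. From $X(w',\theta+\vartheta)=X(w,\theta)$ and $\partial_tX\ne0$, it follows that $|t'-t|=O(\|\vartheta\|)$ as well. In local coordinates, Taylor expansion at $(w,\theta)$ gives
$$\partial_wX\,(w'-w)+\partial_\theta X\,\vartheta=O(\|\vartheta\|^2).$$
By homogeneity, the range of $\partial_\theta X$ lies in that of $\partial_wX$. Since $X$ is a submersion, the square matrix $\partial_wX$ is invertible. ∎

### D. General Position

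**Lemma 5.** *For almost every $(\theta_0,\dots,\theta_d)\in(\mathbb R^n)^{d+1}$, every $x\in\mathcal M\cap\mathcal D'$ has an index $i$ for which $(x,\theta_i)$ is regular.*

*Proof.* Let $\mathcal Q$ be the set of triples $(w,w',\theta)$ with $z\ne z'$ such that the points $(w,\theta),(w',\theta)\in\mathcal P$ have equal $X$, equal $A$, and invertible $\partial_wX$. Near such a triple, $w$ and $w'$ are smooth functions of $(x,\theta)$. By Lemma 3.4, the difference of their costs has $\theta$-gradient $z-z'\ne0$. So $\mathcal Q$ is a manifold of dimension $2n-1$, on which $X$ is a submersion.

On the disjoint union $\mathcal P\sqcup\mathcal Q$, let $\Theta$ be the projection to $\theta$. Every nonregular $(x,\theta)$ equals $(X(\omega),\Theta(\omega))$ for some point $\omega$ at which
$$\dim d\Theta(\ker dX)\le n-1. \tag{11}$$
Indeed, there are two cases.

- Some $w\in\mathcal S(x,\theta)$ has singular $\partial_wX$. Take $\omega=(w,\theta)\in\mathcal P$. Then $\ker dX$ has dimension $n$ and contains a nonzero vector annihilated by $d\Theta$.
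- Otherwise, $\mathcal S(x,\theta)$ contains two points with invertible $\partial_wX$. By Lemma 3.2 they give a point $\omega\in\mathcal Q$, where $\ker dX$ has dimension $n-1$.

Because $X$ is a submersion, the set
$$\mathcal N=\{(\omega_0,\dots,\omega_d)\in(\mathcal P\sqcup\mathcal Q)^{d+1}\mid X(\omega_0)=\dots=X(\omega_d)\in\mathcal M\}$$
is a finite disjoint union of smooth manifolds. In each of its tangent spaces, the product of the kernels of $dX$ has codimension $d$. If all $\omega_i$ satisfy (11), the map $(\omega_i)_i\mapsto(\Theta(\omega_i))_i$ on $\mathcal N$ therefore has rank at most
$$d+(d+1)(n-1)=(d+1)n-1.$$
So every tuple $(\theta_i)_i$ that violates the claim is a critical value of this map. By Sard's theorem, these tuples form a null set. ∎

*Proof of Theorem 2.* Choose a tuple as in Lemma 5, so small that $|\langle\theta_i,z\rangle|\le r$ for $z\in E_r$. Let
$$\mathcal O_i=\operatorname{int}E_{2r}\ \cup\ \{x\in\mathcal D'\mid(x,\theta_i)\text{ is regular}\}.$$
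These open subsets of $\mathcal D$ cover $\mathcal M\cap\mathcal D$. Put $\kappa_i(x)=Kx$ on the first part and
$$\kappa_i(x)=\mu\bigl(x,v^\star(x,\Pi(w(x,\theta_i),\theta_i))\bigr)$$
on the second. The definitions agree on the overlap, so $\kappa_i$ is smooth, with values in $\operatorname{int}\mathcal U$.

By Lemma 4, the optimal trajectory from a regular point stays in $\mathcal O_i$, and at each of its points its remaining part is the unique optimal extremal. It is therefore the closed-loop solution under $\kappa_i$. Inside $E_{2r}$, the solution converges by (2). Hence $(\mathcal O_i,\kappa_i)$ is a safe basin.

From $\operatorname{int}E_{2r}$, the cost is at most $2r$. From a regular point, it is at most
$$\Phi(x,\theta_i)-\langle\theta_i,z\rangle+F(z)\le\Phi(x,0)+3r.$$
On $\mathcal C$, both bounds are less than $W$ by (7). ∎

## IV. Polynomial Synthesis

We now convert each safe basin into a feasible point of (5).

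### A. Sum-of-Squares Representations

We use the following known result. It is due to Schmüdgen [19] when there are no zeros and to Scheiderer [20] in general; see also [21].

**Theorem 3** ([19]–[21])**.** *Let $\hat h,p$ be polynomials with $\{\hat h\le0\}$ compact. Suppose that $p$ is nonnegative on this set and has finitely many zeros there, at each of which $\hat h<0$ and $\nabla^2p\succ0$. Then $p+s\hat h\in\Sigma$ for some $s\in\Sigma$.*

### B. From Safe Basins to SOS Pairs

The next lemma combines standard converse Lyapunov integrals with a polynomial approximation that respects the equilibrium, an idea used by Peet [22].

**Lemma 6.** *Let $(\mathcal O,\kappa)$ be a safe basin. Suppose its cost is less than a continuous function $W$ on a compact set $\mathcal C'\subset\mathcal O$. Then there is an SOS pair with $\mathcal C'\subset\operatorname{int}\hat{\mathcal R}$, with $\hat V<W$ on $\mathcal C'$, and with*
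$$\langle\nabla\hat h,f(x,\hat\kappa)\rangle+a\hat h<0\quad\text{on }\hat{\mathcal R}. \tag{12}$$

*Proof.* Let $\phi_t$ be the flow of $f_\kappa=f(\cdot,\kappa)$. Since the linearization is Hurwitz, $\phi_t$ and each of its spatial derivatives decay exponentially, uniformly on compact subsets of $\mathcal O$.

*(i) Smooth barrier.* Let $\Gamma$ be the union of the forward orbits from $\mathcal C'$ and from a small closed ball about the origin. It is compact and forward invariant. Take a smooth $q\ge0$ whose zero set is $\Gamma$, and put
$$B(x)=\int_0^\infty q(\phi_t(x))\,dt.$$
Then $B$ is smooth on $\mathcal O$, vanishes exactly on $\Gamma$, and satisfies $\langle\nabla B,f_\kappa\rangle=-q$.

Let $N\subset\mathcal O$ be a compact neighborhood of $\Gamma$. Choose $0<c<\min_{\partial N}B$ and set $\mathcal R=\{x\in N\mid B(x)\le c\}\subset\operatorname{int}N$. A cutoff gives a smooth $h$ on $\mathbb R^n$ that equals $B-c$ near $\mathcal R$ and is positive outside $\mathcal R$.

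On $\{h=0\}$ we have $\langle\nabla h,f_\kappa\rangle<0$. By compactness, for large $a$, the inequality $\langle\nabla h,f_\kappa\rangle+ah<0$ holds on $\mathcal R$. It then also holds on a compact neighborhood $\mathcal R'\subset\mathcal O$ of $\mathcal R$.

*(ii) Smooth cost.* For small $\eta>0$, the smooth function
$$V(x)=\int_0^\infty\Bigl(L\bigl(\phi_t(x),\kappa(\phi_t(x))\bigr)+\eta\|\phi_t(x)\|^2\Bigr)dt$$
is less than $W$ on $\mathcal C'$. It satisfies $\langle\nabla V,f_\kappa\rangle+L(x,\kappa)=-\eta\|x\|^2$. It is positive definite, and $\nabla^2V(0)\succ0$.

For small $\varepsilon_0>0$ we can therefore write
$$V(x)=\varepsilon_0\|x\|^2+x^\top M(x)x$$
near $\mathcal R'$, with $M$ smooth and positive definite. Near the origin, $M$ comes from Taylor's formula. Elsewhere it can be a scalar matrix, and a partition of unity joins the two choices.

*(iii) Approximation.* Approximate $M^{1/2}$ and $\kappa$ on $\mathcal R'$, with derivatives up to order three, by polynomials $\hat N$ and $\hat\kappa$ with $\hat\kappa(0)=0$. Put
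$$\hat V=\varepsilon_0\|x\|^2+\|\hat N(x)x\|^2,\qquad\hat D=\langle\nabla\hat V,f(x,\hat\kappa)\rangle+L(x,\hat\kappa).$$
The polynomial $\hat D$ and its gradient vanish at the origin, and $\hat D$ is $C^2$-close to $-\eta\|x\|^2$. For a sufficiently close approximation, we thus have $\hat D\le-\eta\|x\|^2/2$ and $H_{\mathcal U}\hat\kappa<\mathbf 1$ on $\mathcal R'$, and $\hat V<W$ on $\mathcal C'$.

Choose $\rho$ with $\mathcal R'\subset\{\|x\|\le\rho\}$. Approximate $h$ in $C^1$ on $\{\|x\|\le3\rho\}$ by a polynomial $h_1$, and put
$$\hat h=h_1+\bigl(\|x\|/(2\rho)\bigr)^{2k}.$$
The added term is nonnegative. For large $k$, it is $C^1$-small on $\mathcal R'$ and exceeds $|h_1|$ for $\|x\|\ge3\rho$. We can therefore arrange that $\hat h<0$ on $\Gamma$, that $\hat{\mathcal R}\subseteq\mathcal R'$, and that (12) holds. By (12), $\nabla\hat h\ne0$ on $\{\hat h=0\}$.

*(iv) Certificates.* The first condition in (5) holds by construction. The others follow from Theorem 3, applied to the components of $-g$ and $\mathbf 1-H_{\mathcal U}\hat\kappa$, to the negative of the left side of (12), and to $-\hat D$. ∎

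*Proof of Theorem 1.* Take the basins of Theorem 2 and compact sets $\mathcal C_i\subset\mathcal C\cap\mathcal O_i$ that cover $\mathcal C$. Lemmas 6 and 1 give the first claim.

By (12), $\hat\kappa(x)$ is strictly feasible in (4). The compact convex feasible set of the QP therefore depends continuously on $x$. The objective is strictly convex, so $\kappa_\partial$ is continuous by the maximum theorem. Comparison with $\hat\kappa$ gives
$$L(x,\kappa_\partial)+\langle\nabla\hat V,f(x,\kappa_\partial)\rangle\le0.$$
Integrating along the closed loop proves the second claim. ∎

## V. Lower Bounds and Examples

Both lower bounds apply to all terminal pairs, polynomial or not.

### A. Coverage

**Theorem 4.** *For each $n\ge2$ there is a problem satisfying Assumption 1 with the following property. For every $1\le d\le n$, the set $\mathcal D$ contains a $d$-dimensional cube that no $d$ terminal pairs cover.*

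*Proof.* We place a repelling equilibrium inside a wire cage. Let $e$ be the first unit vector, $z=x-e$, and $\rho=1/(4n)$. Consider
$$\begin{gathered}
\dot x=-x+2x_1x-\|x\|^2e+u,\qquad\mathcal U=[-\rho^2,\rho^2]^n,\qquad L=\|x\|^2+\|u\|^2,\\
g(x)=\gamma-(\|z\|^2-\rho^2)^2-(z_1\cdots z_n)^2,
\end{gathered}$$
where $\gamma>0$ is small. The constraint excludes the wires
$$\mathcal Z=\{\|z\|=\rho,\ z_1\cdots z_n=0\}.$$
Any compact set disjoint from $\mathcal Z$ lies in $\mathcal X^\circ$ once $\gamma$ is small enough. The cubes are
$$\mathcal C_d=\{\,|z_j|\le3\rho^2\text{ for }j\le d,\quad z_j=0\text{ for }j>d\,\}\subset\{\|z\|<\rho\}.$$

*(i) The cubes lie in $\mathcal D$.* For $u=0$, the variable $y=x/\|x\|^2$ obeys $\dot y=y-e$. Hence every uncontrolled solution with $x_2\ne0$ exists for all positive time and converges to the origin. The states whose uncontrolled orbit meets $\mathcal Z$ form a null set, since $\mathcal Z$ is a finite union of $(n-2)$-spheres.

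From $x\in\mathcal C_n$, constant inputs applied for a short time reach a set with nonempty interior without leaving $\{\|z\|<\rho\}$. One of these inputs, followed by $u=0$, therefore leads to the origin and avoids $\mathcal Z$. The origin is exponentially stable for $u=0$, so the same input works on a compact neighborhood of $x$. A finite subcover confines all these trajectories to one compact set that contains the origin and is disjoint from $\mathcal Z$. Fix $\gamma$ accordingly.

*(ii) Labels.* In the coordinate $z$, the system reads
$$\dot z=z+(2z_1z-\|z\|^2e)+u,$$
and the quadratic term has norm $\|z\|^2$. Given a terminal pair, take $Y$ from Lemma 1 with sufficiently small $\eta<\rho^2$. On $\hat{\mathcal R}\cap\{\|z\|\le\rho\}$, the following hold:

- $\hat V$ decreases along $Y$ at a uniform rate, by (3);
- $Y_j$ has the sign of $z_j$ whenever $|z_j|\ge3\rho^2$;
- $\langle z,Y\rangle\ge\rho^2-(2+\sqrt n)\rho^3>0$ when $\|z\|=\rho$.

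So the $Y$-trajectory from any $x\in\hat{\mathcal R}\cap\mathcal C_d$ reaches the sphere $\|z\|=\rho$ transversally. Its first hitting point depends continuously on $x$ and is not in $\mathcal Z$. Label $x$ by the signs of $z_1,\dots,z_d$ at that point.

The label is locally constant, so it splits $\hat{\mathcal R}\cap\mathcal C_d$ into finitely many disjoint compact sets. By the second property, the $j$th sign is $\pm$ on the face $z_j=\pm3\rho^2$. Hence none of these sets meets two opposite faces.

*(iii) Counting.* Lebesgue's covering theorem [23] states that if finitely many closed sets cover a $d$-cube and none meets two opposite faces, then some point lies in $d+1$ of them. Apply it to the labeled sets of any finite family of pairs that covers $\mathcal C_d$. Sets from the same pair are disjoint, so there are at least $d+1$ pairs. ∎

By Lemma 6, the number $n+1$ in Theorem 2 is sharp as well. The obstruction is not explained by the topology of $\mathcal D$ alone. For $n=2$, the connected open set $\mathcal D$ is homotopy equivalent to a graph. It is therefore covered by two open sets that are contractible in it [13], yet three pairs are needed.

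### B. Accuracy

A kink of the value function can force additional pairs even where one pair gives coverage.

**Theorem 5.** *Let Assumption 1 hold and let $k\ge1$. Suppose that $V_\infty=\min\{V_0,\dots,V_k\}$ near $\bar x\in\mathcal D$, where the $V_j$ are continuously differentiable, agree at $\bar x$, and satisfy*
$$\min_{u\in\mathcal U}\ L(x,u)+\langle\nabla V_j(x),f(x,u)\rangle=0$$
*near $\bar x$. Suppose that at $\bar x$ their gradients are affinely independent and their minimizing inputs are pairwise distinct.*

*Then every neighborhood $\mathcal N\subseteq\mathcal D$ of $\bar x$ has an $\varepsilon>0$ with the following property. For any $k$ terminal pairs, some $x\in\mathcal N$ satisfies $\hat V_i(x)>V_\infty(x)+\varepsilon$ for all $i$ with $x\in\hat{\mathcal R}_i$.*

*Proof.* Put $\varrho_j=L+\langle\nabla V_j,f\rangle\ge0$. The minimizers at $\bar x$ are unique and distinct. So there are $c>0$ and a closed ball $\mathcal B\subset\mathcal N$ about $\bar x$, on which the hypotheses hold, with
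$$\varrho_j+\varrho_l\ge c\quad\text{on }\mathcal B\times\mathcal U\qquad(j\ne l).$$
Choose $T>0$ and a smaller ball $\mathcal B'$ about $\bar x$ such that curves from $\mathcal B'$ with speed at most $1+\max_{\mathcal B\times\mathcal U}\|f\|$ stay in $\mathcal B$ up to time $T$.

By affine independence, there are vectors $y_l$ and numbers $\nu_l$ with $\langle\nabla V_j(\bar x),y_l\rangle=\nu_l-\delta_{jl}$, where $\delta_{jl}$ is the Kronecker symbol. Let $\Delta$ be the simplex with vertices $\bar x+sy_l$ and barycentric coordinates $\lambda_l$. Uniformly on $\Delta$,
$$V_j-V_\infty=s\bigl(\max_l\lambda_l-\lambda_j\bigr)+o(s).$$
Fix $s>0$ so small that $\Delta\subset\mathcal B'$ and, for some $c'>0$, we have $V_j\ge V_\infty+c'$ on each face $\{\lambda_j=0\}$. Let $\varepsilon=\min\{cT,c'\}/5$.

Given a terminal pair, take $Y$ from Lemma 1 and let $\mathbf x$ be its trajectory from $x$. Let $Q_j$ be the compact set of $x\in\Delta\cap\hat{\mathcal R}$ with
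$$\hat V(x)\le V_\infty(x)+\varepsilon,\qquad V_j(\mathbf x(T))=V_\infty(\mathbf x(T)).$$
For small $\eta$ and $x\in Q_j$, (3) and $V_\infty\le\hat V$ give
$$\begin{aligned}
0\le\int_0^T\varrho_j(\mathbf x,\kappa(\mathbf x))\,dt&\le\hat V(x)-\hat V(\mathbf x(T))+V_j(\mathbf x(T))-V_j(x)+\varepsilon\\
&\le V_\infty(x)-V_j(x)+2\varepsilon.
\end{aligned}$$
Thus $Q_j$ misses the face $\{\lambda_j=0\}$. The $Q_j$ are also disjoint, since a common point of two of them would give $cT\le4\varepsilon$.

Suppose finitely many pairs achieve accuracy $\varepsilon$ on $\Delta$. For each $j$, take the union of their sets $Q_j$. These $k+1$ closed sets cover $\Delta$, and the $j$th misses $\{\lambda_j=0\}$. By the Knaster–Kuratowski–Mazurkiewicz lemma [24], such sets have a common point. Each pair contributes at most one index at that point, so there are at least $k+1$ pairs. ∎

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$. Take $\dot x=u$, $\mathcal U=[-3,3]^2$, $L=|x|^2+|u|^2$, and $g=\tfrac14-|x^2-1|^2$. Then $L\ge|\tfrac{d}{dt}x^2|$, with equality when $|u|=|x|$.

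Near $\bar x=2$, the value $V_\infty(x)$ is therefore the infimal length of a path from $x^2$ to $0$ that avoids the disc of radius $\tfrac12$ about $1$. Passing above or below the disc gives two smooth branches. Their gradients are distinct and have norm $2|x|$, so Theorem 5 applies with $k=1$.

By Theorem 2 with $d=0$ and Lemma 6, one pair covers a neighborhood of $\bar x$. On that neighborhood, however, the uniform error of a single pair has a positive lower bound, whatever its degree.

### C. Discussion

The spacecraft model of [2, Section V] has $n=6$, and its linearization consists of three double integrators. Its keep-out constraint becomes polynomial after a positive denominator is cleared. Assumption 1 thus holds for any finite number of keep-out cones that the target attitude strictly avoids.

By Theorem 1, seven SOS pairs cover any compact set of strictly controllable states, with certified cost below any continuous $W>V_\infty$. Rest-to-rest maneuvers start in the three-dimensional subspace of zero angular rate, so four pairs suffice for them. We do not claim that these numbers are minimal for this particular model.

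The upper bounds are existence statements. They do not bound the polynomial degrees, nor do they guarantee that a local solver for the nonconvex constraints (5) finds the pairs. States that can be controlled only by touching the boundary of the state constraints are not covered.

## VI. Conclusion

Under Assumption 1, a library of $n+1$ terminal pairs lets ∂MPC cover any compact set of strictly controllable states, with certified cost below any continuous strict upper bound on the optimum. The online QP is unchanged. For $n\ge2$, fewer pairs can fail regardless of their degrees. Degree bounds, and algorithms that synthesize the pairs jointly, are left for future work.
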